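# A short proof of the decomposition theorem for linear optimization over a submodular polyhedron and a box, with applications to parallel machine scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract** Shioura, Shakhlevich and Strusevich showed that a linear function with non-negative weights can be maximized over the non-empty intersection of a submodular polyhedron and a box in $O(T(n)\log n)$ time. Here $T(h)$ is the cost of one submodular minimization and one problem split on $h$ elements; it is convex, with $T(0)=0$ and $T(h)\ge h$. We give a short self-contained proof. An optimal solution is read off from the maxima of $n$ set functions whose maximizers are nested, and these maxima are found by bisection. We also reprove the three running time bounds of the same authors for minimizing total compression cost in preemptive schedules of $n$ jobs on $m\le n$ parallel machines with a common deadline. For identical machines with release dates, the bound improves from $O(n\log m\log n)$ to $O(n\log n)$.

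**Keywords** Submodular polyhedra · Divide and conquer · Controllable processing times · Preemptive scheduling

**Mathematics Subject Classification** 90C27 · 90B35 · 90C05

## 1 Introduction

When processing times are controllable, a scheduler may pay to shorten jobs so that they meet their deadlines. In many preemptive models the admissible processing times form a submodular polyhedron intersected with a box, and the cheapest choice solves a linear program over that region.

Shioura, Shakhlevich and Strusevich [16] solve this program by a recursion of logarithmic depth, Procedure Decomp, and apply it to three parallel machine problems. Their proof takes four steps. It converts the feasible region into a base polyhedron, invokes the greedy theorem, and shows that some variables can be fixed at their bounds. It then shows that optimal solutions of a restriction and a contraction can be glued together. Each application needs several further pages.

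We compute optimal *values* recursively instead of optimal *solutions*. One formula (Lemma 1) expresses the solution through $n$ unconstrained maxima, and one inequality (Lemma 2) shows that the maximizers can be taken nested. Bisection then gives the bound of [16, Theorem 4]. No base polyhedron, gluing lemma or fixed variables are needed, and no result on submodular functions is quoted. The same two lemmas verify Procedure Decomp itself. Each scheduling application reduces to one scan of a sorted list.

Section 2 recalls the scheduling model and earlier results, and Sect. 3 states the linear program. The decomposition theorem is proved in Sect. 4 and applied in Sect. 5. Section 6 concludes.

## 2 The scheduling model and earlier results

The jobs of $N=\{1,\dots,n\}$ are processed with preemption on $m\ge 2$ machines of given speeds $s_1\ge\dots\ge s_m>0$. Put $s_i=0$ for $i>m$. The machines are called *uniform*, or *identical* if all $m$ speeds equal 1. We assume $m\le n$, since only the $n$ fastest machines are useful.

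Job $j$ must be processed between its release date $r(j)\le d$ and the common deadline $d$, on at most one machine at a time. A machine handles at most one job at a time. The processing amount $p(j)$ is chosen from $[l(j),u(j)]$, where $l(j)\ge0$. The goal is to minimize the total compression cost $\sum_j w(j)(u(j)-p(j))$, where $w(j)\ge 0$. A survey of such models is given in [18].

Table 1 lists the three problems treated in [16], which builds on [13]. Before that work, the best bounds were $O(nm+n\log n)$ [10], $O(n^2\log m)$ [15] and $O(n^2m)$ [15], respectively. The decomposition method was later applied to a single machine with release dates and deadlines [17].

**Table 1** Running times

| Machines, release dates | Fixed processing times | Controllable times, [16] | This paper |
|---|---|---|---|
| Uniform, equal | $O(n+m\log m)$ [5] | $O(\min\{n\log n,\ n+m\log m\log n\})$ | same (Theorem 3) |
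| Identical, arbitrary | $O(n\log n)$ [11] | $O(n\log m\log n)$ | $O(n\log n)$ (Theorem 4) |
| Uniform, arbitrary | $O(nm+n\log n)$ [12] | $O(nm\log n)$ | same (Theorem 5) |

We are not aware of an earlier $O(n\log n)$ bound for the second problem with controllable times. All bounds count arithmetic operations and comparisons. Our algorithms find the optimal amounts $p(j)$, and the algorithms for fixed processing times then build a schedule within the same bounds.

## 3 Formulation with submodular constraints

### 3.1 The linear program

Write $p(X)=\sum_{j\in X}p(j)$ and $x^+=\max\{x,0\}$. Let $\varphi:2^N\to\mathbb R$ satisfy $\varphi(\emptyset)=0$ and be *submodular*, that is,
$$\varphi(X)+\varphi(Y)\ge\varphi(X\cup Y)+\varphi(X\cap Y)\qquad(X,Y\subseteq N).$$
For real vectors $l$, $u$ and $w\ge 0$, consider
$$\text{(LP)}\qquad \text{maximize }\sum_{j\in N}w(j)p(j)\quad\text{subject to}\quad p(X)\le\varphi(X)\ \ (X\subseteq N),\qquad l\le p\le u .$$
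As in [16], we assume throughout that (LP) is feasible, so that $l$ is a feasible solution. For disjoint sets $A$ and $Z$, put $\varphi_A(Z)=\varphi(A\cup Z)-\varphi(A)$.

### 3.2 The rank function of the scheduling problems

Let $a(j)=d-r(j)$, and let $a_i(X)$ be the $i$-th largest of the numbers $a(j)$, $j\in X$. Define
$$\varphi(X)=\sum_{i=1}^{|X|}s_i\,a_i(X).\tag{1}$$
Like [16], we start from the known feasibility criterion (see [3, 15]): *amounts $p\ge 0$ admit a feasible preemptive schedule if and only if $p(X)\le\varphi(X)$ for all $X\subseteq N$.*

With $S(v)=s_1+\dots+s_v$, we have $\varphi(X)=\int_0^\infty S(|\{j\in X: a(j)>t\}|)\,dt$. Since $S$ is concave, $\varphi$ is submodular. All three scheduling problems are therefore instances of (LP).

## 4 Decomposing the linear program

### 4.1 Two basic lemmas

Number the elements so that $w(1)\ge\dots\ge w(n)$. For $0\le k\le n$, define
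$$\lambda_k=(u(1),\dots,u(k),l(k+1),\dots,l(n)),\qquad f_k(Y)=\lambda_k(Y)-\varphi(Y),\qquad e_k=\max_{Y\subseteq N}f_k(Y).$$
Thus $e_k$ is the largest violation of a constraint when the $k$ heaviest variables are at their upper bounds and the others are at their lower bounds. Since $l$ is feasible, $e_0=0$ and $\emptyset$ maximizes $f_0$.

**Lemma 1** *An optimal solution of (LP) is given by*
$$p^*(k)=u(k)-(e_k-e_{k-1}),\qquad k=1,\dots,n.\tag{2}$$

*Proof* Every feasible $p$ and every $Y\subseteq N$ satisfy
$$f_k(Y)\ \le\ \lambda_k(Y)-p(Y)\ \le\ \sum_{j\le k}(u(j)-p(j)),\tag{3}$$
because $\lambda_k(j)-p(j)$ is non-negative for $j\le k$ and non-positive for $j>k$.

Call $X$ *tight* for a feasible $p$ if $p(X)=\varphi(X)$. The union of tight sets $X$ and $X'$ is tight, since
$$\varphi(X\cup X')+\varphi(X\cap X')\le p(X)+p(X')=p(X\cup X')+p(X\cap X').$$

Start from $l$ and raise coordinates $1,\dots,n$ in turn, each as far as feasibility allows. Let $q$ be the result, and let $q_k$ be the vector after $k$ steps. Each $j\le k$ with $q(j)<u(j)$ was stopped by a tight set containing $j$, and that set stays tight. Let $Y$ be the union of these sets. For this $Y$ and $p=q_k$, both inequalities in (3) are equalities. As (3) holds for every $Y$, we get $\sum_{j\le k}(u(j)-q(j))=e_k$.

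Hence $q=p^*$, and by (3) this vector minimizes all $n$ sums $\sum_{j\le k}(u(j)-p(j))$ at once. The cost $\sum_jw(j)(u(j)-p(j))$ is a combination of these sums with coefficients $w(k)-w(k+1)\ge0$, where $w(n+1)=0$. So $p^*$ is optimal. □

To avoid a boundary case, choose $\lambda_{n+1}\ge\lambda_n$ so large that $N$ maximizes $f_{n+1}=\lambda_{n+1}-\varphi$. This vector is never computed.

**Lemma 2** *Let $i\le k$. If $X$ maximizes $f_i$ and $Y$ maximizes $f_k$, then $X\cap Y$ maximizes $f_i$ and $X\cup Y$ maximizes $f_k$.*

*Proof* By submodularity,
$$f_i(X\cap Y)+f_k(X\cup Y)-f_i(X)-f_k(Y)\ \ge\ \lambda_k(X\setminus Y)-\lambda_i(X\setminus Y)\ \ge\ 0 .\qquad\square$$

**Corollary 1** *Let $i\le k\le j$, and let $A\subseteq B$ maximize $f_i$ and $f_j$, respectively. Then $f_k$ has a maximizer between $A$ and $B$.*

*Proof* If $Y$ maximizes $f_k$, then by Lemma 2 so do $Y\cup A$ and $(Y\cup A)\cap B$. □

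### 4.2 The recursion

For disjoint sets $A$ and $H$, the *probe* $(k,A,H)$ returns the value
$$\Delta=\max_{Z\subseteq H}\{\lambda_k(Z)-\varphi_A(Z)\}=\max_{Z\subseteq H}f_k(A\cup Z)-f_k(A)\tag{4}$$
and a set $Z$ attaining it. This is the subroutine of [16], where $Z$ is called an instrumental set.

Put $Y_0=\emptyset$ and $Y_{n+1}=N$, and call the following procedure with $(i,j)=(0,n+1)$.

**Procedure Bisect$(i,j)$**

*Step 1.* If $j=i+1$, return.

*Step 2.* Let $k=\lfloor (i+j)/2\rfloor$. Obtain $Z$ from the probe $(k,Y_i,Y_j\setminus Y_i)$, and set $Y_k=Y_i\cup Z$.

*Step 3.* Call Bisect$(i,k)$ and Bisect$(k,j)$.

By Corollary 1 and induction, $Y_0\subseteq Y_1\subseteq\dots\subseteq Y_{n+1}$ and each $Y_k$ maximizes $f_k$. So $e_k=f_k(Y_k)$, and (2) gives an optimal solution.

### 4.3 Running time

We use the cost model of [16]. A call holds a list of $H=Y_j\setminus Y_i$, together with whatever data on $A=Y_i$ the probe needs. With $h=|H|$, let $T_Y(h)$ bound the time of a probe. Let $T_{\rm Split}(h)$ bound the time to set up the data for $(A,Z)$ and $(A\cup Z,H\setminus Z)$.

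As in [16], both functions are convex, and so is $T=T_Y+T_{\rm Split}$. An empty set needs no probe or split, and a split writes down $h$ elements. We therefore take $T(0)=0$ and $T(h)\ge h$.

**Theorem 1** *In this model, Procedure Bisect and formula (2) solve a feasible Problem (LP) in $O((T_Y(n)+T_{\rm Split}(n))\log n)$ time.*

*Proof* There are $O(n)$ calls on $O(\log n)$ levels. The sets $H$ on one level are disjoint, and convexity gives $T(h)\le hT(n)/n$. Each level therefore costs $O(T(n))$. Sorting the weights takes $O(n\log n)$ time, which is within the bound.

It remains to evaluate $e_k=\lambda_k(Y_k)-\varphi(Y_k)$. Each probe yields $\varphi(Y_k)=\varphi(Y_i)+\lambda_k(Z)-\Delta$ in $O(h)$ time. The terminal calls list the sets $Y_k\setminus Y_{k-1}$. One $O(n)$ pass then gives all the values $\lambda_k(Y_k)$: to go from $k-1$ to $k$, add $\lambda_k(Y_k\setminus Y_{k-1})$, and also add $u(k)-l(k)$ if $k\in Y_{k-1}$. □

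### 4.4 Relation to earlier decomposition algorithms

The tools above are classical. Lemma 1 is proved by the greedy argument of Edmonds [2], and formula (2) is equivalent to the one obtained in [16] from [14] and the greedy theorem. Lemma 2 is a case of Topkis's monotonicity theorem [19]. Recursion between nested optimizers underlies the Fujishige–Groenevelt algorithm [4, Sect. 8.2]; see [9] for its parametric form. Bisection on a parameter is used for cut problems in [6] and for general submodular functions in [8]. Our contribution is to apply these tools to the values $e_k$, so that solutions of subproblems never have to be constructed or combined.

Theorem 1 gives the bound of [16, Theorem 4] with the same subroutines. That theorem is stated for Procedure Decomp, so we also verify that procedure. It is the recursion above with a different pivot and an earlier stop.

Break ties between weights by index. A call of Decomp is then described by a quadruple $(i,j,A,B)$, starting from $(0,n+1,\emptyset,N)$. Its contracted set is $A$, and its variables are $H=B\setminus A$. Those in $I=\{t\in H:i<t\le j\}$ are non-fixed. The others are fixed at $u(t)$ if $t\le i$, and at $l(t)$ if $t>j$. The call proceeds as follows.

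- If $|I|\ge2$, it takes the $\lceil |I|/2\rceil$-th smallest element $k$ of $I$ and obtains $Z$ from the probe $(k,A,H)$. It then calls $(i,k,A,A\cup Z)$ and $(k,j,A\cup Z,B)$.
- If $|I|\le1$, it outputs the fixed values. For $t\in I$ it outputs $u(t)-\Delta$, where $\Delta$ is the value of the probe $(t,A,H)$.

**Theorem 2** *Under the assumptions of Theorem 1, Procedure Decomp outputs $p^*$ within the same time bound.*

*Proof* Each child call has at most $\lceil |I|/2\rceil$ non-fixed variables, so the count by levels applies unchanged. By Corollary 1, $A$ maximizes $f_i$ and $B$ maximizes $f_j$ in every call. Consider $t\in H$ in a terminal call.

If $t\le i$, Lemma 2 gives a maximizer $Y\subseteq A$ of $f_t$. As $t\notin Y$, we have $e_t=f_{t-1}(Y)\le e_{t-1}$. Hence $p^*(t)=u(t)$.

If $t>j$, Lemma 2 gives a maximizer $Y\supseteq B$ of $f_{t-1}$. As $t\in Y$, we have $e_t\ge f_t(Y)=e_{t-1}+u(t)-l(t)$. Hence $p^*(t)=l(t)$.

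If $I=\{t\}$, then $\lambda_{t-1}$ and $\lambda_i$ agree on $H$, so $f_{t-1}-f_i$ is constant on the sets between $A$ and $B$. Corollary 1 gives $e_{t-1}=f_{t-1}(A)=f_t(A)$, and then $e_t-e_{t-1}=\Delta$. □

## 5 Parallel machine applications

Let $\varphi$ be given by (1), and let the instance be feasible. By Theorem 1, it suffices to implement the probe and the split for $h\ge1$. Write $\lambda=\lambda_k$, and note that $\lambda\ge0$.

At the start, sort the jobs by each of the keys $l$, $u$, $a$, $a-l$ and $a-u$, in $O(n\log n)$ time. Every call holds $H$ in these five orders, which a split maintains in $O(h)$ time. To order $H$ by $\lambda$, merge the jobs $j\le k$ of the $u$-list with the jobs $j>k$ of the $l$-list. The order by $a-\lambda$ is obtained in the same way. Both take $O(h)$ time.

For Sects. 5.2 and 5.3, let $L(A)$ be the sorted list of the $m$ largest numbers among $a(j)$, $j\in A$, and $m$ additional zeros. To obtain $L(A\cup Z)$, merge $L(A)$ with the numbers $a(j)$, $j\in Z$, and delete the $|Z|$ smallest entries.

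### 5.1 Uniform machines without release dates

**Theorem 3** *For uniform machines and equal release dates, optimal processing amounts can be found in $O(\min\{n\log n,\ n+m\log m\log n\})$ time.*

*Proof* We may take $r=0$. Then $\varphi_A(Z)=d(s_{|A|+1}+\dots+s_{|A|+|Z|})$, so a call needs to store only $|A|$. Among the sets $Z$ of a given size, the best consists of the jobs with the largest values $\lambda(j)$. One scan of $H$ in non-increasing order of $\lambda$ therefore solves (4). Thus $T(h)=O(h)$, which gives the first bound. The second is proved in the Appendix. □

### 5.2 Identical machines with release dates

**Theorem 4** *For identical machines and arbitrary release dates, optimal processing amounts can be found in $O(n\log n)$ time.*

*Proof* Here $\varphi(A)$ is the sum of the entries of $L(A)$. A call stores only the $\mu=\min\{h,m\}$ smallest entries $b_1\le\dots\le b_\mu$ of $L(A)$. For $Z\subseteq H$, these and the jobs of $Z$ determine the merger of $L(A)$ with $Z$ up to position $h$, in non-decreasing order. The pair $(A,Z)$ needs a prefix of $b_1,\dots,b_\mu$. The pair $(A\cup Z,H\setminus Z)$ needs positions $|Z|+1,\dots,\min\{h,m+|Z|\}$ of the merger. So a split takes $O(h)$ time.

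The value $\varphi_A(Z)$ equals $a(Z)$ minus the sum of the $|Z|$ smallest entries of the merger. We use the standard identity that the sum of the $z$ smallest entries of a list $(c_i)$ is
$$\max_{t\in\mathbb R}\Big\{zt-\sum_i(t-c_i)^+\Big\}.$$
Indeed, $c_i\ge t-(t-c_i)^+$ for all $i$ and $t$, and the maximum is attained at the $z$-th smallest entry (at the smallest if $z=0$). Therefore
$$\varphi_A(Z)=\min_t\Big\{\sum_{j\in Z}(a(j)-t)^+ +\sum_{i\le\mu}(t-b_i)^+\Big\}.$$
Substitute this into (4) and maximize over $Z$ first. We obtain $\Delta=\max_tG(t)$, where
$$G(t)=\sum_{j\in H}\big(\lambda(j)-(a(j)-t)^+\big)^+-\sum_{i\le\mu}(t-b_i)^+ .$$
If $t$ maximizes $G$, then $Z=\{j\in H:\lambda(j)>(a(j)-t)^+\}$ is optimal in (4).

The function $G$ is continuous and piecewise linear. It is zero far to the left and decreasing far to the right. Its slope rises by 1 at each point $a(j)-\lambda(j)$, and falls by 1 at each $a(j)$ and each $b_i$. Merging these three sorted lists and scanning them finds the maximum in $O(h)$ time. Thus $T(h)=O(h)$. □

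The observation that only $O(h)$ jobs of $A$ matter is also used in [16]. For $A=\emptyset$ and $H=N$, the condition $G\le0$ is a form of Horn's feasibility test [7].

### 5.3 Uniform machines with release dates

The following dynamic program replaces the two used in [16].

**Theorem 5** *For uniform machines and arbitrary release dates, optimal processing amounts can be found in $O(nm\log n)$ time.*

*Proof* A call stores $L(A)$, so a split takes $O(h+m)$ time. For a probe, merge $L(A)$ with the jobs of $H$ in non-increasing order of the $a$-values. Choosing $Z$ means choosing a sublist that contains all of $L(A)$. By (1), the $i$-th chosen entry contributes $s_i$ times its value to $\varphi(A\cup Z)$.

Scan the merged list, keeping as the state $y$ the number of jobs of $H$ chosen so far, capped at $m$. Initially $y=0$. Let the current entry be preceded by $\nu$ entries of $L(A)$. The possible moves are as follows.

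- An entry $b$ of $L(A)$ keeps the state and gains $-s_{\nu+y+1}\,b$.
- A job $j\in H$ may be skipped, which keeps the state and gains $0$.
- A job $j\in H$ may be chosen, which leads to state $\min\{y+1,m\}$ and gains $\lambda(j)-s_{\nu+y+1}\,a(j)$.

The cap causes no error, because $s_i=0$ for $i>m$. Sequences of moves correspond to sets $Z\subseteq H$, and the total gain is $\lambda(Z)-\varphi(A\cup Z)$. Adding $\varphi(A)$, which is computed from $L(A)$, gives the objective in (4).

The probe is thus a longest path problem in a layered graph with $h+m+1$ layers. Each layer has at most $\min\{h,m\}+1$ reachable states, and each state has at most two outgoing arcs. Hence $T(h)=O(hm)$. □

## 6 Conclusions

The decomposition theorem of [16] follows from a formula for the greedy solution and the nesting of maximizers. The same argument recovers the three scheduling bounds and removes the factor $\log m$ for identical machines. Formula (2) also shows that $p^*$ is integral whenever $\varphi$, $l$ and $u$ are. For uniform machines, the bounds in Table 1 still exceed those for fixed processing times, and we do not know whether these gaps can be closed.

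## Appendix: The second bound in Theorem 3

We do not sort the jobs here. The *index* of a job is its rank by weight, with ties broken in a fixed way. Jobs are split at a given index by linear-time selection [1].

Call $k$ *saturated* if $N$ maximizes $f_k$. By Lemma 2, every index after a saturated one is saturated. We have $\lambda_k\ge0$, and $\varphi(Y)=\varphi(N)$ for $|Y|\ge m$. So $f_k$ is maximized either by $N$ or by the jobs with the $v$ largest entries of $\lambda_k$, for some $0\le v<m$. Given $\lambda_k(N)$ and the $m$ largest entries of $\lambda_k$, we can therefore *test* $k$ in $O(m\log m)$ time. The test finds $e_k$, decides whether $k$ is saturated and, if it is not, finds a maximizer with fewer than $m$ jobs.

If $0$ is saturated, then (2) gives $p^*=l$. Otherwise run a binary search that keeps an unsaturated index $i$ and a saturated index $j$, starting from $0$ and $n+1$. A job with index outside $(i,j]$ has the same value in all later tests. As in [16], we retain only the sum of these values and the $m$ largest of them. Using selection, one step of the search takes $O(j-i+m\log m)$ time. Since $j-i$ is halved at each step, the total is $O(n+m\log m\log n)$.

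The search ends with the last unsaturated index $\kappa$ and a maximizer $Y$ of $f_\kappa$ with $|Y|<m$. Formula (2) now gives every $p^*(t)$.

- If $t>\kappa+1$, then $N$ maximizes both $f_{t-1}$ and $f_t$, so $p^*(t)=l(t)$.
- If $t=\kappa+1\le n$, then $e_{t-1}$ and $e_t$ are known from the tests.
- For $k\le\kappa$, Lemma 2 gives $e_k=\max_{X\subseteq Y}f_k(X)$. So for $t\le\kappa$ outside $Y$ we have $p^*(t)=u(t)$. For $t\le\kappa$ in $Y$, the value $p^*(t)$ is the one given by (2) for the instance consisting only of the jobs of $Y$.

The first bound of Theorem 3 solves this last instance in $O(m\log m)$ time. □
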